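# A LOWER BOUND FOR THE DECOMPOSITION OF QUADRATIC PROGRAMS WITH COUPLING CONSTRAINTS AND VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many rounds of block solutions are needed to coordinate a block diagonal convex quadratic program that has both coupling constraints and coupling variables. The coordinator sees only values and derivatives of the function obtained by eliminating the blocks. This function has curvature between $1$ and $1+\delta$ in the prices and in the coupling variables separately, while their interaction is unrestricted. Let $r$ be the smaller of the two coupling dimensions. For large $r$, small $\varepsilon$ and $1/r\le\delta\le r/\log^2r$, the optimal number of rounds for reducing the distance to the solution from $1$ to $\varepsilon$ is

$$\Theta\big(r+\sqrt{r\delta}\,\log(1/\varepsilon)\big).$$

The lower bound uses blocks of unrestricted size. It allows randomization and exact Hessians, and it extends to the inner loops of Ha's three-level algorithm. A deterministic first-order method attains it.

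AMS (MOS) Subject Classifications: 90C20, 90C47, 90C60.

Key words: Quadratic programs, Decomposition, Saddle points, Oracle complexity.

## SIGNIFICANCE AND EXPLANATION

When the divisions of an organization are tied together only by shared resources, or only by shared decisions, a well-conditioned coordination problem can be solved at a rate independent of the number of ties. One might expect the same when both kinds of ties are present, at least after an initial period spent learning how they interact.

We show that this learning can never be finished. The interaction may change slowly as the solution is approached, even though each of the two coordination problems is almost perfectly conditioned. In the range above, each further digit then costs a number of rounds proportional to $\sqrt{r\delta}$, and no more than that is needed.

## 1. Introduction

Consider the program

$$\begin{aligned}
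\min\quad&\sum_{i=0}^p f_i(x_i)\\
\text{subject to}\quad&B_ix_0+D_ix_i=d_i,\qquad i=1,\dots,p,\\
&A_0x_0+A_1x_1+\dots+A_px_p=a,\\
&x_i\ge0,\qquad i=0,\dots,p,
\end{aligned}\tag{1.1}$$

where the $f_i$ are convex quadratic polynomials, $x_0\in\mathbb R^{n_0}$ and $a\in\mathbb R^\ell$. We put $r:=\min(n_0,\ell)$.

The algorithm of [Ha, 1981] smooths (1.1) by proximal terms. It then runs one quasi-Newton method on the prices $y$ of the coupling constraints and, inside it, another on $x_0$. We ask how fast any coordination of this kind can be, even if both of these problems are well conditioned.

Write $x_0=\bar x_0+u$, where $\bar x_0$ is the starting point, and let $z=(u,y)$. The *coordination function* of (1.1) is

$$L(u,y):=f_0(x_0)+\langle y,A_0x_0-a\rangle+\sum_{i=1}^p\min_{x_i\ge0}\{f_i(x_i)+\langle y,A_ix_i\rangle: D_ix_i=d_i-B_ix_0\}.$$

A *sweep* solves all the blocks at one point $z$ and reports $L(z)$ and $\nabla L(z)$. A *method* chooses its points adaptively and finally outputs a point. It may do unlimited computation, and may toss finitely many coins in each run.

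Let

$$q(z):=\tfrac12(\|u\|^2-\|y\|^2),\qquad Z:=\{z:\|u\|\le3,\ \|y\|\le3\}.$$

We take $\bar x_0=(3,\dots,3)$, so that $x_0\ge0$ holds throughout $Z$. The class $\mathcal L(\delta)$ consists of the continuously differentiable functions $L$ on $Z$ such that

- $L-q$ and $(1+\delta)q-L$ are both convex in $u$ and concave in $y$;
- $\nabla L(z^*)=0$ for some $z^*$ with $\|z^*\|\le1$.

No bound is placed on the mixed derivatives. The task is to find a point within $\varepsilon$ of the saddle point $z^*$.

The letters $c$ and $C$ denote positive absolute constants whose values may change. Throughout the paper we assume

$$r\ge r_0,\qquad \frac1r\le\delta\le\frac r{\log^2r},\qquad0<\varepsilon\le\varepsilon_0,\tag{1.2}$$

with suitable absolute constants $r_0$ and $\varepsilon_0$. We put

$$N:=r+\sqrt{r\delta}\,\log(1/\varepsilon).$$

Our results are the following.

1. Every method making at most $cN$ sweeps fails, with probability at least $3/4$, on some problem (1.1) with $L\in\mathcal L(\delta)$. This is so even if the sweeps also report Hessians (Theorem 4.1).
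2. The same bound holds for the penalized sweeps with which Ha's algorithm solves its first proximal subproblem (Corollary 4.1).
3. A deterministic method succeeds on all of $\mathcal L(\delta)$ with $CN$ sweeps, however large $\max(n_0,\ell)$ may be (Theorem 5.1).

For example, with both condition numbers at most $2$, the eventual cost of a digit is of order $\sqrt r$. With only one kind of coupling it is a constant. The blocks in our examples are large, and the lower bounds do not concern algorithms that read the block data, such as Lemke's method.

The lower bounds for saddle point problems in [Ouyang and Xu, 2021] and [Zhang, Hong and Zhang, 2022] use quadratic functions whose dimension grows with the accuracy. A quadratic is identified by $n_0+\ell+1$ sweeps, so such examples cannot give the cost per digit in a fixed dimension. The closest upper bound is that of [Fomin and Gasnikov, 2026]. They assume a condition number $\kappa$ only in the larger group of variables and obtain $O((r+\sqrt{r\kappa})\log(1/\varepsilon))$ evaluations, apart from initialization. In the range (1.2) this is of order $r\log(1/\varepsilon)$, and result 3 improves on it when both groups are well conditioned. Their question about the term $\sqrt{r\kappa}$ concerns $\kappa>r$ and is not addressed here.

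We use several known ideas. Hiding a new problem in each of a nested sequence of regions goes back to [Nemirovsky and Yudin, 1983]. That a map of small strain can rotate slowly with the logarithm of the scale is the phenomenon studied in [John, 1961]. The ideas borrowed for Sections 2 and 5 are credited there.

Section 2 treats a single random interaction matrix. Section 3 joins many such matrices into a smooth hard function. Section 4 converts that function into a problem (1.1). Section 5 gives the matching method.

## 2. A bound for one random matrix

Fix a unit vector $b\in\mathbb R^r$. For an $r\times r$ matrix $K$, let $\zeta=\zeta(K)=(u^*,y^*)$ be the saddle point of $q(z)+\langle y,Ku\rangle+\langle b,y\rangle$. With $H:=(I+KK^T)^{-1}$ and $H':=(I+K^TK)^{-1}$ we have

$$y^*=Hb,\qquad u^*=-K^Ty^*,\qquad\|\zeta\|^2=\langle b,Hb\rangle\le1.\tag{2.1}$$

We need a lower bound for finding $\zeta$ that remains valid for a number of products *proportional to the dimension*. The randomized bounds of [Dereziński, Epperly and Meyer, 2026] and [Shamir, 2026] use a dimension at least quadratic in that number, so we give a separate proof. It relies on the fact that the unexplored part of a Gaussian matrix stays Gaussian, as do [Simchowitz, El Alaoui and Recht, 2018] and [Braverman et al., 2020].

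We quote two facts about an $r\times r$ matrix with independent $N(0,1)$ entries.

- Its norm exceeds $3\sqrt r$ with probability at most $e^{-r/2}$ ([Davidson and Szarek, 2001]).
- For an absolute constant $C_1\ge2$, its $d$-th smallest singular value is at most $C_1d/\sqrt r$ with probability at least $1-e^{-cd}$ ([Szarek, 1991]; [Wei, 2017, Theorem 1.6]).

**Lemma 2.1**

There are absolute constants $T_0,C_0$ and $c_0\in(0,1)$ with the following property. Let $T_0\le T\le r$ and $\Gamma=r/T$, and let $K$ have independent $N(0,\Gamma^2/r)$ entries. Suppose a deterministic procedure chooses points $z_t=(u_t,y_t)$, $1\le t\le m\le c_0r$, and is told $Ku_t$ and $K^Ty_t$ after each choice. Then, with probability at least $9/10$,

$$\|K\|\le3\Gamma,\qquad\|\zeta\|\le\frac{C_0}{\sqrt\Gamma},\qquad\min_t\|z_t-\zeta\|\ge\frac{c_0e^{-T}}{\sqrt\Gamma}.$$

**Proof**

Let $d=\lfloor T/C_1\rfloor$ and $\tau=d/8$. For large $T_0$ we have $\tau\ge6$. Moreover, with probability at least $0.98$, $\|K\|\le3\Gamma$ and $d$ singular values of $K$ are at most $1$. In that case

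$$\|H\|_F^2=\|H'\|_F^2\ge2\tau.\tag{2.2}$$

In that case also $\|\zeta\|^2\ge X/2$, where $X$ is the squared length of the projection of $b$ on the left singular subspace of the $d$ smallest singular values. By rotation invariance $X$ has the Beta$(d/2,(r-d)/2)$ distribution, so $\mathbb E(1/X)=(r-2)/(d-2)$. By Markov's inequality, outside a further event of probability $0.01$,

$$\|\zeta\|^2\ge c/\Gamma.\tag{2.3}$$

Split the procedure into at most $2m+1$ steps. Each step reveals $Ke$ (a right step) or $K^Te$ (a left step), where the unit vector $e$ is orthogonal to the earlier vectors on the same side. Let the first step reveal $K^Tb$. At any time, let $P$ and $P'$ be the projections on the orthogonal complements of the left and right vectors used so far.

Given the past, the block $PKP'$ has independent $N(0,\Gamma^2/r)$ entries in orthonormal bases of these complements. This follows by induction, since a step exposes one row or column of the block in a basis determined by the past. We follow the quantity

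$$\Delta:=\|P'u^*\|^2+\|Py^*\|^2.$$

Initially $\Delta=\|\zeta\|^2$, and at the end $\Delta\le\min_t\|z_t-\zeta\|^2$.

Consider a right step. Put $k=Ke$, $K_-=K(I-ee^T)$ and $H_-=(I+K_-K_-^T)^{-1}$. Since $KK^T=K_-K_-^T+kk^T$, we have $H\preceq H_-\preceq I$ and

$$y^*=H_-b+\langle e,u^*\rangle H_-k,\qquad\langle e,H'e\rangle=\frac1{1+\langle k,H_-k\rangle}.$$

Let $\Pi$ project on the orthogonal complement of $PH_-b$, and set $\xi:=\|\Pi PH_-k\|^{-2}$. The first identity gives $\langle e,u^*\rangle^2\le\xi\|Py^*\|^2$. For the second, note that $\langle k,H_-k\rangle\ge\|H_-k\|^2\ge1/\xi$. Hence

$$\Delta_{\rm before}\le(1+\xi)\Delta_{\rm after},\qquad\langle e,H'e\rangle\le\xi.\tag{2.4}$$

Call the step *regular* if $\|PHP\|_F^2\ge\tau$. To estimate $\xi$, let $g$ be a standard Gaussian vector and $v$ a fixed vector. Let $V$ be a matrix with singular values $s_i\le1$ and with $\|V\|_F^2>2$. Bernoulli's inequality gives $1+2ts_i^2\ge(1+2t)^{s_i^2}$, so

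$$\mathbb E\|v+Vg\|^{-2}=\int_0^\infty\mathbb Ee^{-t\|v+Vg\|^2}dt\le\int_0^\infty\prod_i(1+2ts_i^2)^{-1/2}dt\le\frac1{\|V\|_F^2-2}.$$

Now condition on the past and on $K_-$. Then $(I-P)k$ is fixed, and $Pk$ is $N(0,(\Gamma^2/r)P)$. The matrix $V=\Pi PH_-P$ is fixed too. The step can be regular only if $\|V\|_F^2\ge\tau-1$, because $0\preceq PHP\preceq PH_-P\preceq I$ and $\Pi$ removes at most one direction. Therefore

$$\mathbb E[\xi\,1_{\rm regular}]\le\frac r{\Gamma^2(\tau-3)}\le\frac C\Gamma.\tag{2.5}$$

For a left step put $k=K^Te$, $K_-=(I-ee^T)K$ and $H'_-=(I+K_-^TK_-)^{-1}$. Then

$$u^*=-H'_-K_-^Tb-\langle e,y^*\rangle H'_-k,$$

and the first term depends only on $K_-$. The same argument gives (2.4) and (2.5) with primed and unprimed matrices exchanged.

By (2.5), the sum of $\xi$ over all regular steps has expectation at most $Cc_0T$. For small $c_0$, this sum is therefore at most $\tau/2$ with probability at least $0.99$. If this happens and (2.2) holds, then all steps are regular. Indeed, if the earlier steps are regular, (2.4) gives

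$$\|PHP\|_F^2\ge\|H\|_F^2-2\|H(I-P)\|_F^2\ge2\tau-2\sum_{\text{earlier left steps}}\langle e,He\rangle\ge\tau,$$

and likewise for $P'H'P'$. The final value of $\Delta$ is then at least $e^{-\tau/2}\|\zeta\|^2$. Together with (2.3), this is the third assertion.

Finally, (2.1) and (2.4) bound $\|\zeta\|^2$ by the value of $\xi$ at the first step. By (2.5), this is at most $C/\Gamma$ outside one more event of probability $0.01$. The excluded events have total probability at most $0.05$. ∎

## 3. A lower bound for smooth functions

From now on

$$T:=\sqrt{r/\delta},\qquad\Gamma:=\sqrt{r\delta}=r/T=\delta T.$$

By (1.2), $\log r\le T\le r$ and $1\le\Gamma\le r$.

These values balance two effects. Against an interaction of norm $\Gamma$, Lemma 2.1 shows that $c_0r$ sweeps gain only a factor $e^{O(r/\Gamma)}$. On the other hand, a curvature allowance $\delta$ lets us exchange one such interaction for another while the scale shrinks by $e^{O(\Gamma/\delta)}$. Both exponents are of order $T$.

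Put $\eta=\frac12\min(\delta,1)$ and $\alpha=1+\eta$, and let

$$Q_K(z):=\alpha\big(q(z)+\langle y,Ku\rangle\big).$$

The functions we construct will satisfy

$$\text{all eigenvalues of }\nabla^2_{uu}L\text{ and }-\nabla^2_{yy}L\text{ lie in }[1+\eta/2,\ 1+3\delta/4]\text{ at every point.}\tag{3.1}$$

It suffices to treat $n_0=\ell=r$. Any further coordinates can be given the known function $\alpha q$.

**Lemma 3.1**

There are numbers $\rho,\beta$ with $e^{-CT}\le\beta\le\rho/2\le1/4$, and smooth radial functions $\sigma,\chi,\psi$, all depending only on $r$ and $\delta$, with the following property. Whenever $\|K\|,\|K'\|\le3\Gamma$, the function

$$G_{K,K'}(z):=(1+\sigma)q(z)+\alpha\langle y,((1-\chi)K+\chi K')u\rangle+\alpha\beta\psi\langle b,y\rangle\tag{3.2}$$

satisfies (3.1) and has Hessian of norm at most $C\Gamma$. It equals $Q_K$ for $\|z\|\ge1$, and it equals $Q_{K'}+\alpha\beta\langle b,y\rangle$ for $\|z\|\le\rho$.

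**Proof**

Let $s=\log\|z\|$. For a quadratic form $Q$ and a smooth function $\phi(s)$, differentiation gives

$$\|\nabla^2(\phi Q)-\phi\nabla^2Q\|\le3(|\phi'|+|\phi''|)\,\|\nabla^2Q\|.\tag{3.3}$$

Start with $\sigma=\eta$ and $\chi=\psi=0$ for $\|z\|\ge1$. We move inward through four consecutive shells. In each shell one function changes, following a rescaled copy of a fixed smooth step.

In the first shell, raise $\log\sigma$ from $\log\eta$ to $\log(\delta/2)$ over an $s$-interval of length $CT$. The total change is at most $\log r\le T$, so we can have $|\sigma'|+|\sigma''|\le\sigma/6$. By (3.3), the eigenvalues in (3.1) lie in $[1+\sigma/2,1+3\sigma/2]$.

In the second shell $\sigma=\delta/2$. Raise $\chi$ from $0$ to $1$ over an $s$-interval of length $CT$. The Hessian of $\alpha\langle y,(K'-K)u\rangle$ has zero diagonal blocks and norm at most $9\Gamma=9\delta T$. By (3.3), for large $C$ the eigenvalues stay within $\delta/4$ of $1+\delta/2$.

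In the third shell, return $\sigma$ to $\eta$ in the manner of the first. Call the inner radius of this shell $2\rho$, so that $\rho\ge e^{-CT}$.

In the fourth shell, $\rho\le\|z\|\le2\rho$, raise $\psi$ from $0$ to $1$. This changes the Hessian by at most $C\beta/\rho$, which is at most $\eta/2$ for $\beta=c\eta\rho$. Since $\eta\ge1/(2r)\ge e^{-T}/2$, we have $\beta\ge e^{-CT}$.

The same estimates bound the whole Hessian by $C(1+\delta+\Gamma)\le C\Gamma$. ∎

**Theorem 3.1**

Assume (1.2). For every method making at most $cN$ evaluations of a function and its gradient, anywhere in the space, there is a smooth function $L$ with the following properties.

- It satisfies (3.1), and $\|\nabla^2L\|\le Cr$ everywhere.
- Its saddle point satisfies $\|z^*\|\le1/2$.
- With probability at least $4/5$, the output is more than $2\varepsilon$ from $z^*$.

**Proof**

By averaging over the coins, it is enough to give a random $L$ that defeats every deterministic method. We count the output as one more query, repeated indefinitely. Put

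$$m=\lfloor c_0r\rfloor,\qquad\theta=\frac{c_0\beta e^{-T}}{2\sqrt\Gamma}.$$

Then $e^{-CT}\le\theta\le\rho/2$.

Suppose first that $2\varepsilon>\theta$. Then $N\le Cr$, so we may assume there are at most $m$ queries. Apply Lemma 2.1 with $T_0$ and $\Gamma_0=r/T_0$ in place of $T$ and $\Gamma$, and let

$$L=Q_K+\alpha\beta_0\langle b,y\rangle,\qquad\beta_0=\sqrt{\Gamma_0}/(2C_0).$$

With probability at least $9/10$ we have $\|K\|\le3r$, the saddle point $\beta_0\zeta$ has norm at most $1/2$, and the error is at least $c_0e^{-T_0}/(2C_0)$. This exceeds $2\varepsilon_0$ for small $\varepsilon_0$.

Now suppose $2\varepsilon\le\theta$. Let $J\ge1$ be the largest integer with $\theta^J\ge2\varepsilon$. Then $J\ge c(1+\log(1/\varepsilon)/T)$, and hence

$$mJ\ge cN.\tag{3.4}$$

Draw $K_1,\dots,K_J$ independently as in Lemma 2.1, and replace by $0$ any of them whose norm exceeds $3\Gamma$. Starting with $K_0=0$, $w_0=0$ and $L_0=Q_0$, define

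$$w_j=w_{j-1}+\theta^{j-1}\beta\zeta(K_j),$$

$$L_j(z)=L_{j-1}(z)+\theta^{2j-2}\,\big(G_{K_{j-1},K_j}-Q_{K_{j-1}}\big)\Big(\frac{z-w_{j-1}}{\theta^{j-1}}\Big).$$

Let $\mathcal B_j$ be the closed ball with center $w_j$ and radius $\theta^j$. By (2.1), $\|\beta\zeta\|+\theta\le\rho$. Induction and Lemma 3.1 now give the following facts.

- $\mathcal B_j\subset\mathcal B_{j-1}$, and $L_j=L_{j-1}$ outside $\mathcal B_{j-1}$.
- On $\mathcal B_{j-1}$, $L_j$ is a rescaled copy of $G_{K_{j-1},K_j}$ plus a constant.
- On $\mathcal B_j$, $L_j(z)$ is $Q_{K_j}(z-w_j)$ plus a constant.

Thus $L:=L_J$ has the required Hessians. Its saddle point is $w_J\in\mathcal B_1$, and $\|w_J\|\le\rho\le1/2$.

Let $t_j$ be the index of the first query in $\mathcal B_j$. Call stage $j$ *short* if $t_{j-1}<\infty$ and $t_j<t_{j-1}+m$. We claim that this has probability at most $1/10$.

Condition on $K_1,\dots,K_{j-1}$. These determine $t_{j-1}$ and the queries up to and including that one. Simulate the $m$ queries that begin at $t_{j-1}$, answering them by the formula for $L_j$ with the unmodified Gaussian $K_j$. By (3.2), each answer needs only one product with $K_j$ and one with $K_j^T$, taken at the rescaled query point.

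By Lemma 2.1, with probability at least $9/10$ the matrix $K_j$ is not replaced and every rescaled query is at least $2\theta$ from $\beta\zeta(K_j)$. In that case the simulated queries all lie outside $\mathcal B_j$, where $L=L_j$. The simulation then agrees with the actual run, which proves the claim.

By Markov's inequality, fewer than $J/2$ stages are short with probability at least $4/5$. Then $t_J>mJ/2$. An output within $2\varepsilon$ of $w_J$ lies in $\mathcal B_J$, so (3.4) completes the proof. ∎

## 4. Examples of the form (1.1)

We now replace the smooth functions by coordination functions of quadratic programs. The answers at the queried points must be preserved exactly, and the curvature approximately.

Call $\Psi$ *representable* if

$$\Psi(u,y)=\min_{x\ge0}\{f(u,x)+\langle y,Ax-a\rangle\},\tag{4.1}$$

where $f$ is a quadratic polynomial and $f-\vartheta\|x\|^2$ is convex for some $\vartheta>0$. The minimizer is a continuous, piecewise affine function of $(u,y)$. Hence $\Psi$ is convex-concave, continuously differentiable, and quadratic on each cell of a finite arrangement of hyperplanes. Sums, positive multiples and translates of representable functions are representable. So are affine functions and convex quadratics in $u$.

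Write $s_+=\max(s,0)$. We shall need the following fact:

$$\text{for every affine function }s,\text{ both }Mq+s_+^2\text{ and }Mq-s_+^2\text{ are representable for large }M.\tag{4.2}$$

To see it, let $s=s_1(u)+s_2(y)$ with $s_2$ linear. The function

$$2s_1^2-s_+^2=\min_{x\ge0}\{x^2-2xs_1+2s_1^2-2xs_2\}$$

is representable. Taking $s=\pm s_2$ shows that $-s_2^2$, and hence every concave quadratic in $y$, is representable. This proves (4.2) with the minus sign. The plus sign follows from

$$s_+^2=2s_1^2+2s_2^2-(s_1-s_2)_+^2-(s_2-s_1)_+^2-(-s)_+^2.$$

Call a smooth function *admissible* if the eigenvalues in (3.1) stay in a compact subinterval of $(1,1+\delta)$.

**Lemma 4.1**

Let $L$ be admissible, with saddle point in the unit ball, and let $S$ be a finite set containing that point. For every $p\ge1$ there is a feasible problem (1.1) whose coordination function $\tilde L$ belongs to $\mathcal L(\delta)$ and has the same value, gradient and Hessian as $L$ at every point of $S$.

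**Proof**

Choose $\omega>0$ so that the eigenvalues lie in $[1+2\omega,1+\delta-2\omega]$. Then $\Phi:=L-(1+2\omega)q$ is convex-concave. Let $W$ be a ball containing $Z$ and $S$ in its interior.

*Step 1: values.* We approximate $\Phi$ uniformly on a ball larger than $W$. Cover that ball by a fine cubical grid with vertices $(u_j,y_j)$. Let $l_j$ be the affine function tangent to $\Phi(u_j,\cdot)$ at $y_j$, so that $l_j\ge\Phi(u_j,\cdot)$. The function

$$\Psi(u,y)=\min_{x\ge0}\Big\{\sum_jx_jl_j(y)+M\Big\|u-\sum_jx_ju_j\Big\|^2+M\Big(1-\sum_jx_j\Big)^2+\frac{\|x\|^2}M\Big\}$$

is representable. Take for $x$ convex weights expressing $(u,y)$ by the vertices of its cell. This gives $\Psi\le\Phi+1/M+o(1)$ as the mesh tends to zero.

With the grid fixed and $M\to\infty$, the minimizers satisfy $\sum x_j\to1$ and $\sum x_ju_j\to u$, uniformly on the ball. Convexity in $u$ then gives $\Psi\ge\Phi-o(1)$.

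*Step 2: derivatives.* Fix a smooth probability density $\varphi$ with support so small that $\Phi*\varphi$ is close to $\Phi$ in $C^2(W)$. By Step 1 we can make $\Psi*\varphi$ close to $\Phi*\varphi$ in $C^2(W)$, since the derivatives may be put on $\varphi$.

Next replace the convolution by a finite sum

$$\Psi^\sharp(z)=\sum_k\pi_k\Psi(z-\xi_k),$$

where $\xi_k$ lies in the $k$-th cell of a fine grid and $\pi_k$ is the $\varphi$-mass of that cell. This sum is representable. The Hessian of $\Psi$ is bounded and is locally constant off finitely many hyperplanes. The total mass of the cells meeting any given hyperplane tends to zero with the mesh, uniformly over hyperplanes. Thus the values, gradients and (where defined) Hessians of $\Psi^\sharp$ can be made uniformly as close as we wish to those of $\Phi$ on $W$. For generic $\xi_k$, the function $\Psi^\sharp$ is quadratic near each point of $S$.

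*Step 3: exact agreement on $S$.* Order $S$ by a linear function that separates its points. For each $k$, there is an open set of affine functions $s$ that are negative at the first $k-1$ points and positive at the others. Their squares span all quadratic polynomials. Working through $S$ in order, we can therefore match arbitrary values, gradients and Hessians on $S$ by a linear combination of finitely many fixed functions $s_+^2$.

Let $h$ be such a combination for the data of $\Phi-\Psi^\sharp$. Its coefficients tend to zero with the error in Step 2. By (4.2), we may thus assume that $\omega q+h$ is representable. Put

$$\tilde L=(1+\omega)q+\Psi^\sharp+(\omega q+h).$$

It agrees with $L$ to second order on $S$. We may also assume that $\nabla(\tilde L-L)$ is $\omega$-Lipschitz on $W$. Hence $\tilde L\in\mathcal L(\delta)$.

*Step 4: the program.* The function $\Psi_1:=\tilde L-\frac12\|u\|^2$ has the form (4.1) with $f-\vartheta(\|u\|^2+\|x\|^2)$ convex for some $\vartheta>0$. Let $f_0=\frac12\|x_0-\bar x_0\|^2$ and $A_0=0$. Take one block $x_1=(u^+,u^-,x)\ge0$, with cost and constraint

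$$f_1=f(u^+-u^-,x)+2\vartheta\langle u^+,u^-\rangle,\qquad t\,(u^+-u^--x_0+\bar x_0)=0,\tag{4.3}$$

where $t>0$ is arbitrary. The coupling constraint is $Ax=a$.

The cost $f_1$ is strongly convex. Its last term is nonnegative, and vanishes when $u^\pm$ are the positive and negative parts of $u$. The coordination function is therefore $\tilde L$. The program is feasible because $\nabla_y\tilde L=Ax-a$ vanishes at the saddle point. For $p$ blocks, use $p$ copies with $f_1$ and $A$ divided by $p$. ∎

The proof shows that the curvature bounds can be kept on any prescribed bounded set, and not only on $Z$.

**Theorem 4.1**

Assume (1.2) and let $p\ge1$. Consider any method making at most $cN$ sweeps, each of which may also report the Hessian where it exists. There is a feasible problem (1.1), with coordination function in $\mathcal L(\delta)$, on which the output is more than $\varepsilon$ from $z^*$ with probability at least $3/4$.

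**Proof**

Turn the method into a first-order one by always giving it the Hessian $\alpha\nabla^2q$. Let $L$ be the function that Theorem 3.1 provides for this first-order method. There are only countably many runs on $L$, so finitely many failing runs have total probability at least $3/4$. Let $S$ consist of their queries and the saddle point.

For $w\in S$ put

$$R_w(z)=L(w)+\langle\nabla L(w),z-w\rangle+\alpha q(z-w)-L(z).$$

Let $\phi$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Replace $L$ by

$$L+\sum_{w\in S}\phi\big(\Lambda^{-1}\log\|z-w\|\big)R_w.$$

For large $\Lambda$ the added terms have disjoint supports. Since $R_w=O(\|z-w\|^2)$ and $\nabla R_w=O(\|z-w\|)$, the new Hessian is within $O(1/\Lambda)$ of a convex combination of $\nabla^2L$ and $\alpha\nabla^2q$. The new function is therefore admissible for large $\Lambda$.

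On $S$ it has the old values and gradients, and its Hessian is $\alpha\nabla^2q$. Lemma 4.1 now gives a program on which all the chosen runs take place unchanged. ∎

We turn to Ha's algorithm. Started at the origin, its first level adds $\sum_i\|x_i\|^2/(2\lambda)$ to the objective. We call the result, which again has the form (1.1), the *first proximal subproblem*.

Its third level does not enforce the block equations. Given $(u,y)$ and multipliers $v_i$, it replaces them by the terms

$$\langle v_i,B_ix_0+D_ix_i-d_i\rangle+\frac\mu2\|B_ix_0+D_ix_i-d_i\|^2$$

(see [Ha, 1981, (4.3)]). A *penalized sweep* solves these block problems. It reports the optimal value, the residual of the coupling constraints, and the new multipliers $v_i+\mu(B_ix_0+D_ix_i-d_i)$. These are the quantities that drive Ha's two quasi-Newton loops and his multiplier loop.

**Corollary 4.1**

Assume (1.2), and fix $\lambda\ge1$ and $\mu>0$. Consider any method making at most $cN$ penalized sweeps at points $(u,y,v)$ of its choice. There is a feasible problem (1.1) whose first proximal subproblem has coordination function in $\mathcal L(\delta)$, and for which the method misses the saddle point of that function by more than $\varepsilon$ with probability at least $3/4$. The data $f_0,A_0,B_i,d_i$ may be disclosed in advance.

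**Proof**

Use the single block (4.3), with $t$ chosen so that $\nu:=\mu t^2=Cr^3/\varepsilon$. Define

$$E(u,y)=\min_{u'}\Big\{\Psi_1(u',y)+\frac\nu2\|u'-u\|^2\Big\}.\tag{4.4}$$

Put $\hat u=u-v/(\mu t)$. At $(u,y,v)$, the block value, the residual and the new multiplier are

$$E(\hat u,y)-\frac{\|v\|^2}{2\mu},\qquad\nabla_yE(\hat u,y),\qquad-\frac1t\nabla_uE(\hat u,y).$$

The method is thus a first-order method for $\frac12\|u\|^2+E$. Let $L$ be its hard function from Theorem 3.1, and choose finitely many failing runs as before. Put $\Phi=L-\frac12\|u\|^2$ and

$$\Phi_\nu(u',y)=\max_u\Big\{\Phi(u,y)-\frac\nu2\|u-u'\|^2\Big\},\qquad\Theta(u,y)=\Big(u-\frac1\nu\nabla_u\Phi(u,y),\,y\Big).$$

The map $\Theta$ is a diffeomorphism with derivative $I+O(r/\nu)$, and $\nabla\Phi_\nu\circ\Theta=\nabla\Phi$. Corresponding Hessians of $\Phi_\nu$ and $\Phi$ therefore differ by $O(r^2/\nu)$. Since $\eta\ge1/(2r)$, the function $L_\nu:=\frac12\|u\|^2+\Phi_\nu$ is admissible.

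Also $\|\nabla L_\nu(\Theta z^*)\|=\|\Theta z^*-z^*\|\le1/(2\nu)$. By strong convexity and concavity, the saddle point of $L_\nu$ lies within $1/\nu\le\varepsilon$ of $z^*$.

Apply Lemma 4.1 to $L_\nu$, letting $S$ consist of its saddle point and the images under $\Theta$ of the chosen queries. For each such query $z$, the point $\Theta z$ satisfies the optimality condition of (4.4). Hence $E(z)=\Phi(z)$ and $\nabla E(z)=\nabla\Phi(z)$. The chosen runs are unchanged, and their errors exceed $\varepsilon$.

Finally, rescale $x_1$ so that $f_1-\|x_1\|^2/(2\lambda)$ is convex. The function $f_0-\|x_0\|^2/(2\lambda)$ is convex because $\lambda\ge1$. These two differences are the costs of the required problem. ∎

## 5. A method that attains the bound

We may suppose $\ell=r$; otherwise exchange $u$ and $y$ and replace $L$ by $-L$. For an $\ell\times n_0$ matrix $K$ put

$$F:=(\nabla_uL,-\nabla_yL),\qquad M_K(u,y):=(u+K^Ty,\ y-Ku).$$

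The map $F$ is strongly monotone on $Z$ with modulus $1$.

The method combines a corrected step of the type in [Tseng, 2000] with a least-change update in the spirit of [Broyden, 1965]. Matrices are learned inside extragradient methods in [Jiang and Mokhtari, 2024]. Periodic recomputation of Hessians leads to a square root of the dimension in [Doikov, Chayti and Jaggi, 2023], where the Hessian is Lipschitz continuous. No such assumption is available here, and Lemma 5.1 takes its place.

A *stage* starts with a ball $\mathcal B$, of center $z_0$ and radius $R$, that contains $z^*$. It returns a point of $\mathcal B$, which becomes the center of the next ball, of radius $Re^{-T}$. The first ball is the unit ball. With a large absolute constant $C_2$, set

$$\gamma=C_2\Gamma,\qquad\varrho=\frac{Re^{-T}}{4\gamma\sqrt r}.$$

At the start of a stage put $z=z_0$, and define $K$ by

$$K^Te_i=\big(\nabla_uL(z_0+R(0,e_i))-\nabla_uL(z_0)\big)/R,\qquad i=1,\dots,r,$$

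where the $e_i$ are the coordinate vectors. In each iteration, find the point $w\in\mathcal B$ satisfying

$$\langle F(z)+(M_K+2\gamma I)(w-z),\ w'-w\rangle\ge0\qquad\text{for all }w'\in\mathcal B.\tag{5.1}$$

This strongly monotone affine problem needs no further sweep. Evaluate $F(w)$, and put $h=w-z$ and $g=F(w)-F(z)-M_Kh$. Then proceed as follows.

(a) If $\|h\|\le\varrho$, end the stage and return $w$.

(b) Otherwise, if $\|g\|>2\gamma\|h\|$, keep $z$. Replace $K$ by its projection, in the Frobenius norm, on the convex set $\{K':\|F(w)-F(z)-M_{K'}h\|\le\gamma\|h\|\}$.

(c) Otherwise, replace $z$ by the projection of $w-g/(2\gamma+2)$ on $\mathcal B$. After $\lceil4\gamma T\rceil$ steps of this kind, end the stage and return $z$.

The justification rests on an infinitesimal form of the theorem of [Kalton, 2003] on quasi-isometries of a ball. We include a proof because we need the logarithm of the *smaller* dimension. It follows the dyadic estimate of [Enflo, Lindenstrauss and Pisier, 1975] with a minimax argument. Write $Z_1=Z/3$.

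**Lemma 5.1**

Let $L\in\mathcal L(\delta)$ and $z+RZ_1\subset Z$. There is a matrix $K$ such that, for all $h\in RZ_1$,

$$\|F(z+h)-2F(z+h/2)+F(z)\|\le C\delta R,\tag{5.2}$$

$$\|F(z+h)-F(z)-M_Kh\|\le C\delta R\log r.\tag{5.3}$$

**Proof**

After translation and scaling we may take $z=0$ and $R=1$. Let $\Phi=L-q$ and

$$X(y)=\nabla_u\Phi(0,y)-\nabla_u\Phi(0,0),\qquad Y(u)=\nabla_y\Phi(u,0)-\nabla_y\Phi(0,0).$$

Each partial gradient of $\Phi$ is $\delta$-Lipschitz in its own variable. Hence, for $h=(u,y)\in Z_1$,

$$\|F(h)-F(0)-h-(X(y),-Y(u))\|\le2\delta.\tag{5.4}$$

The number $\Phi(u,y)-\Phi(u,0)-\Phi(0,y)+\Phi(0,0)$ differs from $\langle X(y),u\rangle$ by a difference of two Taylor remainders, each lying in $[0,\delta/2]$. Similarly it is within $\delta/2$ of $\langle Y(u),y\rangle$. Thus

$$|\langle X(y),u\rangle-\langle Y(u),y\rangle|\le\delta\qquad\text{on }Z_1.\tag{5.5}$$

Consequently, for $y_i$ in the unit ball and real $t_i$,

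$$\sum t_iy_i=0\quad\text{implies}\quad\Big\|\sum t_iX(y_i)\Big\|\le\delta\sum|t_i|,\tag{5.6}$$

and the same holds for $Y$. With (5.4), this gives (5.2).

Define $\Omega(0)=0$ and

$$\Omega(y)=\tfrac12\|y\|\,\big(X(y/\|y\|)-X(-y/\|y\|)\big).$$

This map is continuous, and $\Omega(ty)=t\Omega(y)$ for all real $t$. By (5.6), $\|\Omega-X\|\le2\delta$ on the unit ball, and

$$\|\Omega(y+y')-\Omega(y)-\Omega(y')\|\le2\delta(\|y\|+\|y'\|).\tag{5.7}$$

Take at most $2^k$ vectors $y_i$ with $\sum\|y_i\|^2=1$, and independent standard Gaussian variables $g_i$. Form $\sum g_iy_i$ by adding in pairs along a binary tree. At each level, the defects on the left of (5.7) are independent and, since $\Omega$ is odd, have mean zero. Their sum therefore has second moment at most $8\delta^2$. Adding the $k$ levels gives

$$\mathbb E\Big\|\Omega\Big(\sum g_iy_i\Big)-\sum g_i\Omega(y_i)\Big\|^2\le8\delta^2k^2.\tag{5.8}$$

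Let $\pi$ be any probability measure on the unit sphere of $\mathbb R^r$, and put $\Sigma=\int yy^Td\pi$. Let the linear map $U$ minimize $\mathbb E\|\Omega(\xi)-U\xi\|^2$ for $\xi\sim N(0,\Sigma)$. By Carathéodory's theorem and homogeneity, there are at most $r^2$ vectors $y_i$ with

$$\sum y_iy_i^T=\Sigma,\qquad\sum\|\Omega(y_i)-Uy_i\|^2=\int\|\Omega(y)-Uy\|^2d\pi.$$

We may take $\xi=\sum g_iy_i$. A linear function of the $g_i$ that is uncorrelated with $\xi$ is independent of it. So the orthogonal projection of $\Omega(\xi)$ on the linear functions of the $g_i$ is $U\xi$. Applying this projection in (5.8) yields

$$\int\|\Omega(y)-Uy\|^2d\pi=\mathbb E\Big\|\sum g_i\big(Uy_i-\Omega(y_i)\big)\Big\|^2\le C\delta^2\log^2r.$$

The integral is convex in $U$ and is linear and continuous in $\pi$, and the set of these measures is weakly compact. By the minimax theorem, a single $U$ satisfies $\|\Omega(y)-Uy\|\le C\delta\log r$ on the whole sphere.

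Put $K=U^T$. Then $\|X(y)-K^Ty\|\le C\delta\log r$ on the unit ball, and (5.5) gives the same bound for $\|Y(u)-Ku\|$. Now (5.3) follows from (5.4). ∎

**Theorem 5.1**

Assume (1.2). For every $L\in\mathcal L(\delta)$, the method finds a point within $\varepsilon$ of $z^*$ in at most $CN$ sweeps.

**Proof**

The inequality $\|z_0\|+3R\le3$ holds initially. It is preserved from stage to stage because $e^{-T}\le1/2$. Fix a stage, and let $K^*$ be given by Lemma 5.1 for the set $z_0+3RZ_1\subset Z$.

Let $z$ and $z+h$ be distinct points of $\mathcal B$, and choose $j\ge0$ with $R<2^j\|h\|\le2R$. By (5.2), consecutive terms of the sequence

$$2^{-i}\big(F(z+2^ih)-F(z)\big),\qquad i=0,\dots,j,$$

differ by at most $C\delta\|h\|$. By (5.3), the last term is within $C\delta\|h\|\log r$ of $M_{K^*}h$. Therefore

$$\|F(z+h)-F(z)-M_{K^*}h\|\le C\delta\|h\|\log\frac{2Rr}{\|h\|}.$$

The right side increases with $\|h\|$ on $(0,2R]$, and $\log(2Rr/\varrho)\le4T+\log(8C_2)$. Since $\gamma=C_2\delta T$, a large $C_2$ gives

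$$\|F(z+h)-F(z)-M_{K^*}h\|\le\gamma\max(\|h\|,\varrho).\tag{5.9}$$

By (5.9), the initial matrix satisfies $\|K-K^*\|_F^2\le r\gamma^2$. In step (b) the convex set contains $K^*$, and its distance from $K$ is at least $\gamma$. Each such step thus lowers $\|K-K^*\|_F^2$ by at least $\gamma^2$. There are at most $r$ of them.

Taking $w'=z^*$ in (5.1) and using strong monotonicity, we get

$$\|w-z^*\|^2\le\langle F(w),w-z^*\rangle\le\langle g-2\gamma h,\ w-z^*\rangle.\tag{5.10}$$

In step (a), $\|g\|\le(1+\sqrt r)\gamma\varrho$. Hence $\|w-z^*\|\le(3+\sqrt r)\gamma\varrho\le Re^{-T}$.

In step (c), $\|h\|\ge\|g\|/(2\gamma)$, and (5.10) gives

$$\begin{aligned}
\|z-z^*\|^2&=\|w-z^*\|^2-2\langle h,w-z^*\rangle+\|h\|^2\\
&\ge\Big(1+\frac1\gamma\Big)\|w-z^*\|^2-\frac1\gamma\langle g,w-z^*\rangle+\frac{\|g\|^2}{4\gamma^2}\\
&\ge\Big(1+\frac1\gamma\Big)\Big\|w-\frac g{2\gamma+2}-z^*\Big\|^2.
\end{aligned}$$

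Projection on $\mathcal B$ does not increase the distance to $z^*$. Since $\gamma\ge1$, after $\lceil4\gamma T\rceil$ such steps this distance is at most $Re^{-T}$.

In both cases the next ball contains $z^*$. Since $\gamma T=C_2r$, a stage uses $O(r)$ sweeps. After $\lceil\log(1/\varepsilon)/T\rceil$ stages the radius is at most $\varepsilon$. The total is $O(r+(r/T)\log(1/\varepsilon))=O(N)$. ∎

**Remark**

The classes $\mathcal L(\delta)$ increase with $\delta$. For $\delta>r/\log^2r$, Theorem 4.1 therefore still gives a lower bound of order $r+r\log(1/\varepsilon)/\log r$. We do not determine the exact order outside the range (1.2).
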